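# When Can Sensor Attacks Frame an Honest Sensor in a Distributed Filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed filter is often protected by a local detector, which accuses a sensor whose innovation exceeds a bounded threshold. We ask when an attacker who controls $s$ sensors at each time can make the detector accuse an attack-free sensor. For detectable linear time-invariant systems with bounded noise, we answer in terms of an index $\sigma$ of the system. If $2s<\sigma$, we construct a consensus filter, with sufficiently many communications per sample, that has bounded error and never accuses an attack-free sensor. If $s\ge\sigma$ and the noise bounds are positive, a wrong accusation can be forced on every detector that is linear, with preset thresholds, until its first alarm. Nonlinear adaptive detectors that fuse the observations through $p$ weighted sums per sample fail when $s\ge\sigma+p$. For $N$ identical sensors and positive noise bounds we close the gap: a linear detector without wrong accusations exists if and only if $s<N/\ell$. Here $\ell$ is the reduced length, a quantity from Diophantine approximation, of the unstable factor of the characteristic polynomial. The same threshold is exact for time-invariant attacks on nonlinear detectors driven by the network average.

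## 1. Introduction

A sensor network can defend itself against false data by comparing each observation with a prediction. The prediction, however, is computed from data that the attacker has already influenced. An attacker who passes every test may therefore steer the prediction until an honest observation fails. We call this *framing*.

He, Ren, Sandberg and Johansson [1] combined a saturated consensus filter with such a detector. Their algorithm discards accused sensors permanently, and it stops saturating the others once $s$ sensors have been accused. Correct accusations are thus essential. They prove correctness for a time-invariant attacked set [1, Proposition 4], under a sufficient condition that bounds $\|A\|$ and, for unstable systems, requires one-step observability. This leaves three questions:

1. For which systems can a distributed filter be designed so that framing is impossible?
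2. How many attacked sensors suffice for framing, whatever the gains and thresholds?
3. Which property of the dynamics determines this number?

### Related Work

With a data center and a time-invariant attacked set, secure estimation is characterized by $2s$-sparse observability or detectability [2], [3]. These conditions do not depend on how fast the unstable modes grow.

Saturated innovations with shrinking thresholds were used for static parameters in [4]. Unstable dynamics were treated in [5], and time-varying attacks and the local detector were added in [1]. A recent application to target tracking, evaluated by simulation, is [6]. Peak errors under stealthy attacks on a linear observer are bounded in [7].

Data framing was introduced by Kim, Tong and Thomas [8] as an attack on bad-data removal in static power system estimation. We know of no earlier limit on framing that holds for all gains and thresholds of a dynamic filter.

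The reduced length was introduced by Dubickas [9] to study fractional parts of powers of algebraic numbers, and was developed by Schinzel [10]. Our design uses the duality familiar from $\ell_1$ control [11]. Its invariance argument resembles the $\ell_1$ stability criterion for sigma-delta quantizers [12].

### Objectives and Contributions of the Paper

Our objective is to match a filter design with an impossibility result. There are four contributions.

i) We design a distributed filter that excludes framing whenever $2s<\sigma$, provided the communication rate is large enough (Theorem 1). Every unstable or marginally stable noisy system covered by [1, Theorem 1] satisfies $2s<\sigma$ (Proposition 1). Without noise, the error vanishes exponentially even under stealthy time-varying attacks.

ii) We bound $\sigma$ using only sparse detectability, the state dimension and the Mahler measure (Theorem 2).

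iii) For positive noise bounds, we prove that linear detectors allow framing when $s\ge\sigma$, and that nonlinear ones based on $p$ sums do when $s\ge\sigma+p$ (Theorem 3). The idea is to move the attack at random so that a growing trajectory is invisible in expectation.

iv) For identical sensors we obtain the exact threshold $N/\ell$ (Theorem 4). It shows that neither constant in the conditions $s<\sigma/2$ and $s\ge\sigma$ can be improved.

Section 2 formulates the problem. Sections 3 and 4 treat the design and the limits, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the usual vector norms. Euler's number is $\mathrm e$.

## 2. Problem Formulation

### A. Graph Preliminaries

The $N$ sensors communicate over a connected undirected graph with Laplacian $\mathcal L$. A consensus step multiplies the sensors' values by $I-\alpha\mathcal L$, where $\alpha=2/(\lambda_2(\mathcal L)+\lambda_{\max}(\mathcal L))$. It preserves their average and contracts the Euclidean norm of the deviation from the average by the factor
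$$\gamma=\frac{\lambda_{\max}(\mathcal L)-\lambda_2(\mathcal L)}{\lambda_{\max}(\mathcal L)+\lambda_2(\mathcal L)}<1 .$$

### B. System Model

As in [1], the state $x(t)\in\mathbb R^n$ and the scalar observations, taken at $t\ge1$, satisfy
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t)+a_i(t),$$
with $\|C_i\|=1$. Let $C$ be the matrix with rows $C_i$. After subtracting a known free response, the initial estimate is zero.

**Assumption 1.** $\|w(t)\|\le b_w$, $|v_i(t)|\le b_v$ and $\|x(0)\|\le\eta_0$, with known bounds and $\eta_0>0$.

**Assumption 2.** $(A,C)$ is detectable, and $A$ has an eigenvalue of modulus at least one.

Let $X\subseteq\mathbb R^n$ be the spectral subspace of the eigenvalues of modulus at least one. Negative powers of $A$ always refer to its restriction to $X$. By detectability, any $n$ consecutive vectors $CA^{-k}x$ determine $x\in X$.

### C. Attack Model

**Assumption 3.** The signal $a_i(t)$ is arbitrary for $i\in\mathcal A(t)$ and zero otherwise. The set $\mathcal A(t)$ is unknown and has at most $s$ elements, where $1\le s<N$ is known.

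Assumptions 1–3 hold throughout. Sensor $i$ is *attack-free* at time $t$ if $i\notin\mathcal A(t)$. Unless the attacked set is time-invariant, such a sensor may have been attacked earlier.

### D. Problem of Interest

A *detector* gives sensor $i$ a prediction $\hat y_i(t)$ and a threshold $\varphi_i(t)$, both determined by the observations before time $t$. The sensor raises an *alarm* if its innovation $r_i(t)=y_i(t)-\hat y_i(t)$ satisfies $|r_i(t)|>\varphi_i(t)$. To exclude vacuous tests, the thresholds must stay below a constant until the first alarm.

**Definition 1.** A detector is *frame-proof* if no attack-free sensor raises an alarm, for any admissible initial state, noise and attack.

**Definition 2.** A detector is of one of the following types if the stated property holds up to and including the time of its first alarm.

1. *Linear:* the thresholds are preset, and the predictions are affine functions of earlier observations. All coefficients may depend on $i$ and $t$.
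2. *$p$-sum:* the network computes $Y(t)=\sum_iW_i(t)y_i(t)\in\mathbb R^p$. The weights $W_i(t)$, the predictions and the thresholds are arbitrary functions of $Y(1),\dots,Y(t-1)$.
3. *Average-based:* it is a $1$-sum detector with $W_i(t)=1/N$.

After an alarm, the detector may saturate, isolate sensors or change its thresholds in any way. Linear detectors include innovation tests on centralized and distributed Kalman filters. They also include [1, Algorithm 2] when its thresholds do not exceed its saturation level, as with the parameters chosen in the proof of [1, Theorem 2].

Some restriction on fusion is needed for the problem to be interesting. With identical sensors and $2s<N$, a data center can use the median observation, which is always within $b_v$ of the true output. Definition 2 describes what is available when observations are instead combined by averaging.

The problem is to decide for which $s$ a frame-proof detector of these types exists, and to realize it by a distributed filter with bounded error.

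## 3. Frame-Proof Distributed Filter

### A. Filter Design

Each sensor estimates an $m$-dimensional linear function of the state. The filter keeps the saturation and consensus steps of [1], but it has a memory of $K\ge n$ samples and sensor-dependent thresholds
$$\varphi_i(t)=\beta_ih(t),\qquad h(t)=\kappa\,(\eta_0\varrho^t+b_w+b_v).$$

**Algorithm 1** (at sensor $i$). Set $\hat f_i(t)=0\in\mathbb R^m$ for $t\le K$. For $t=1,2,\dots$:

1. *Prediction and consensus.* If $t>K$, obtain $\hat f_i(t)$ by running $L$ consensus steps from
$$\sum_{k=1}^K\big(F_k\hat f_i(t-k)+NG_{k,i}\,q_i(t-k)\big).$$
2. *Detection.* Put $\hat y_i(t)=D_i\hat f_i(t)$, and raise an alarm if $|r_i(t)|>\varphi_i(t)$. Let $q_i(t)$ be $r_i(t)$ clipped to $[-\varphi_i(t),\varphi_i(t)]$.
3. *Output.* Put $\hat x_i(t)=\sum_{k=0}^{n-1}R_k\hat f_i(t-k)$.

This is a linear detector. The next lemma reduces its design to a finite-dimensional inequality.

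**Lemma 1.** Suppose that a linear map $\Phi:X\to\mathbb R^m$ and numbers $\beta_i>0$, $\theta<1$ satisfy:

(a) $D_i\Phi=C_i$ and $\Phi=\sum_kF_k\Phi A^{-k}$ on $X$;

(b) $\|D_i\|_1\le\beta_i$;

(c) $\big\|\sum_k\big(F_ke_k+\sum_iG_{k,i}q_{k,i}\big)\big\|_\infty\le\theta$ whenever $\|e_k\|_\infty\le1$, $|q_{k,i}|\le\beta_i$, and, for each $k$, $q_{k,i}=-D_ie_k$ for all but at most $s$ indices $i$.

Then there are $\varrho\in(0,1)$, $\kappa$, $\kappa'$ and $R_k$, independent of $\eta_0,b_w,b_v$, such that for all sufficiently large $L$, Algorithm 1 is frame-proof and
$$\|\hat x_i(t)-x(t)\|\le\kappa'(\eta_0\varrho^t+b_w+b_v)\quad\text{for all }i,t.\tag{1}$$

*Proof.* See Appendix A.

### B. Performance Analysis

For weights $\omega\in(0,\infty)^N$ and $x\in X$, put
$$\|x\|_\omega=\sup_{k\ge1}\sum_{i=1}^N\omega_i|C_iA^{-k}x|\in[0,\infty].$$
The *framing index* is
$$\sigma=\sup_\omega\ \inf\Big\{\|x\|_\omega:\ x\in X,\ \max_j\omega_j|C_jx|=1\Big\}.\tag{2}$$
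It measures how visible a trajectory must have been to the whole network before it reaches the threshold of one sensor.

**Theorem 1 (Design).** If $2s<\sigma$, the parameters of Algorithm 1 can be chosen so that, for all sufficiently large $L$, it is frame-proof and satisfies (1). For any $\epsilon>0$ with $2s<(1-\epsilon)\sigma$, the message dimension can be taken to satisfy
$$m\le\min\{N,(1+2/\epsilon)^n\}.$$

*Proof.* See Appendix B.

Without noise, (1) gives exponential convergence under every admissible attack. The convergence result [1, Theorem 5] requires a time-invariant set of $s$ attacked sensors, all of which are eventually detected.

### C. Connection with Sparse Detectability

The analysis in [1] rests on the quantity
$$\lambda_0=\min_{|\mathcal J|=N-s}\lambda_{\min}\Big(\sum_{i\in\mathcal J}C_i^{\sf T}C_i\Big).$$

**Proposition 1.** If $\lambda_0>s$, then $\sigma\ge(\lambda_0+s)/\|A\|$. If $b_w>0$ and the hypotheses of [1, Theorem 1] hold, then $2s<\sigma$.

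*Proof.* See Appendix C.

Theorem 1 also applies to systems with $\lambda_0=0$. Let $d$ be the least number of sensors whose removal destroys detectability, so that $2s$-sparse detectability means $2s<d$. Let $M=|\det(A|_X)|$ be the Mahler measure of $A$.

**Theorem 2 (Bounds).** The framing index satisfies
$$\frac{d}{\mathrm e\,nM}\le\sigma\le d .$$

*Proof.* See Appendix D.

Hence $d>2\mathrm e\,nMs$ suffices for a frame-proof filter against time-varying attacks, however large $\|A\|$ is and however poorly conditioned the observations are.

Neither $M$ nor $n$ can be removed from the lower bound. A scalar system has $\sigma=d/M$. For $A=I_n$, take $N/n$ sensors within distance $\epsilon$ of each coordinate row, in general position. Then $d=N-n+1$. Testing (2) on the coordinate direction of the most heavily weighted sensor gives $\sigma\le(N/n+N\epsilon)/(1-\epsilon)$.

## 4. Limits of Frame-Proof Detection

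In this section $b_w,b_v>0$. We write $s'=s$ for a linear detector and $s'=s-p$ for a $p$-sum detector.

### A. General Sensors

Suppose that a sensor with threshold $\varphi$ has true innovation $z>0$. If the attacker replaces it by $-\varphi$ with probability $z/(z+\varphi)$, the mean innovation is zero. Adding these probabilities over the network gives the cost of hiding a trajectory.

**Lemma 2.** Suppose that a frame-proof linear or $p$-sum detector exists, and that $s'>0$. Then there are $\beta_1,\dots,\beta_N>0$ with the following property. If $x\in X$ has a bounded backward orbit $(A^{-k}x)_{k\ge0}$ and
$$\sum_{i=1}^N\frac{|C_iA^{-k}x|}{|C_iA^{-k}x|+\beta_i}\le s'\quad\text{for all }k\ge1,\tag{3}$$
then $|C_jx|\le\beta_j-b_v$ for every $j$.

*Proof.* See Appendix E.

**Theorem 3 (Framing).** If a frame-proof linear or $p$-sum detector exists, then:

1. $s'<\sigma$;
2. for every real eigenvector $x$ whose eigenvalue satisfies $|\lambda|\ge1$, more than $(1+|\lambda|)s'$ sensors have $C_ix\ne0$.

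*Proof.* See Appendix F.

The attacks in the proof pass all their own tests. Thus, when one of these conditions fails, there is an admissible run in which the first alarm comes only from attack-free sensors.

### B. The Exact Threshold for Identical Sensors

Let $C_i=c$ for all $i$, and let $P$ be the characteristic polynomial of $A|_X$. The *length* of a polynomial is the sum of the absolute values of its coefficients. Following [9], [10], the *reduced length* of $P$ is
$$\ell=\inf\{\operatorname{length}(Q):\ Q\in\mathbb R[z]\text{ is monic and divisible by }P\}.$$
Each such $Q$ has a root of modulus at least one, so $\ell\ge2$.

**Theorem 4 (Exact threshold).** For identical sensors and $b_w,b_v>0$, the following are equivalent:

1. $s<N/\ell$.
2. A frame-proof linear detector exists.
3. Some average-based detector is frame-proof against all attacks with a time-invariant attacked set.

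When they hold, Algorithm 1 with scalar messages and sufficiently large $L$ is frame-proof and satisfies (1). Moreover, a frame-proof $p$-sum detector can exist only if $s<N/\ell+p$.

*Proof.* See Appendix G.

Thus, once the observations have been averaged, nonlinear processing and adaptive thresholds gain nothing, even if the attacker is known not to move.

The proof uses the dual formula
$$\ell-1=\max\{cx:\ x\in X,\ |cA^{-k}x|\le1\text{ for all }k\ge1\}.\tag{4}$$
It gives $\sigma=N/(\ell-1)$, so the exact threshold equals $(1-1/\ell)\sigma$. Scalar systems realize every $\ell\ge2$. Therefore the constants $1/2$ and $1$ in Theorems 1 and 3 are both optimal.

## 5. Numerical Examples

### A. Identical Sensors

The table lists the largest $s$ allowed by Theorem 4 for $N=100$.

| Roots of $P$ | $\ell$ | Largest $s$ |
|---|---|---|
| all on the unit circle | $2$ | 49 |
| $3/2$ | $5/2$ | 39 |
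| $3/2,\ -3/2$ | $13/4$ | 30 |
| $3/2,\ 3/2$ | $75/16$ | 21 |

In the first row, a vector with bounded backward orbit is a combination of eigenvectors. Its orbit returns arbitrarily close to it, so the maximum in (4) is at most one.

In the next two rows, $Q=P$ gives the upper bound on $\ell$. The matching lower bound follows from (4) with $cA^{-k}x=(3/2)^{1-k}$ in the second row, and with $cA^{-1}x=0$, $cA^{-2}x=1$ in the third.

In the last row, the matching pair is
$$Q=z^4-2z^3+\tfrac{27}{16},\qquad cA^{-k}x=\tfrac{59-35k}{16}\left(\tfrac23\right)^k .$$
Using $Q=P$ would certify only 15 attacked sensors.

The last two rows have the same spectral radius and the same Mahler measure, so these two quantities do not determine the threshold. For the scalar system in the second row, the condition of [1] allows at most 33 attacked sensors. It allows none for identical sensors with $n\ge2$, because then $\lambda_0=0$.

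### B. The Network of He et al.

The example in [1] has $A=\left(\begin{smallmatrix}1&0.1\\0&1\end{smallmatrix}\right)$, with 18 position sensors and 12 velocity sensors. The condition $\lambda_0>s$ holds only for $s\le5$.

With equal weights, $\|x\|_\omega$ is infinite unless the velocity is zero, and then it equals $18|x_1|$. Hence $\sigma=d=18$. By Theorem 1 and part 2 of Theorem 3, a frame-proof linear detector exists exactly when $s\le8$.

## 6. Conclusion and Future Work

We determined how many attacked sensors a linear detector can withstand without accusing an attack-free sensor. The answer is within a factor of two for general sensors. For identical sensors it is exact and is given by the reduced length.

Three problems remain open. The first is the exact threshold for general sensors. The second is the threshold for general linear detectors when the attacked set is time-invariant. The third concerns filters that also saturate observations which pass the test, since our impossibility results do not cover them.

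## Appendix

### A. Proof of Lemma 1

Choose $\varrho<1$ larger than the moduli of all stable eigenvalues, and close enough to one that $\theta\varrho^{-K}=1-2\delta$ with $\delta>0$. Then $h(t-k)\le\varrho^{-K}h(t)$ for $k\le K$. Put $\nu=1/\kappa+\gamma^L$. The constants in $O(\cdot)$ do not depend on $t$, $\kappa$, $L$, the attack, or the bounds in Assumption 1.

Let $\bar f(t)$ be the average of the $\hat f_i(t)$, and let $\Delta(t)$ be the Euclidean norm of their stacked deviations from it. Since $|q_i(t)|\le\beta_ih(t)$ always, there is a constant $c_0$ such that
$$\Delta(t)\le c_0\gamma^L\sum_{k=1}^K\big(\Delta(t-k)+h(t-k)\big),\qquad t>K.$$
Put $c_1=2c_0K\varrho^{-K}$. Once $c_1\gamma^L\le1$, induction gives $\Delta(t)\le c_1\gamma^Lh(t)$.

Let $x_u(t)$ be the spectral component of $x(t)$ in $X$, and put $e(t)=\bar f(t)-\Phi x_u(t)$. The stable component of $x(t)$ is $O(h(t)/\kappa)$. By (a), every attack-free sensor therefore satisfies
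$$r_i(t)=-D_ie(t)+O(\nu h(t)).\tag{5}$$

We claim that $\|e(t)\|_\infty\le(1-\delta)h(t)$ for all $t$, if $\nu$ is small enough. By (b) and (5), the claim at time $t$ implies that no attack-free sensor raises an alarm at that time, so that $q_i(t)=r_i(t)$ for these sensors.

For $t\le K$ the claim holds because $x(t)=O(h(t)/\kappa)$. For $t>K$, use (a) and $x_u(t-k)=A^{-k}x_u(t)+O(b_w)$ to obtain
$$e(t)=\sum_k\Big(F_ke(t-k)+\sum_iG_{k,i}q_i(t-k)\Big)+O(b_w).$$
By the induction hypothesis and (5), replacing each attack-free $q_i(t-k)$ by $-D_ie(t-k)$ changes this by $O(\nu h(t))$. Condition (c), scaled by $\varrho^{-K}h(t)$, now gives
$$\|e(t)\|_\infty\le(1-2\delta+O(\nu))h(t).$$
This proves the claim, and hence frame-proofness.

Finally, $(A|_X,\Phi)$ is observable by (a). Choose $R_k$ with $\sum_{k=0}^{n-1}R_k\Phi A^{-k}=I$ on $X$. Then $\hat x_i(t)-x(t)=O(h(t))$, which is (1). ∎

### B. Proof of Theorem 1

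Choose $\sigma'<\sigma$ with $2s<(1-\epsilon)\sigma'$, and weights $\omega$ for which the infimum in (2) exceeds $\sigma'$. For $K\ge n$, the expression
$$\|x\|_{\omega,K}=\max_{1\le k\le K}\sum_i\omega_i|C_iA^{-k}x|$$
is a norm on $X$. The compact sets $\{x:\max_j\omega_j|C_jx|=1,\ \|x\|_{\omega,K}\le\sigma'\}$ decrease with $K$ and have empty intersection. One of them is therefore empty. For that $K$,
$$\sigma'\omega_j|C_jx|\le\|x\|_{\omega,K}\quad\text{for all }x\in X\text{ and all }j .$$

Let the rows of $\Phi$ form an $\epsilon$-net of the dual unit ball of this norm. The standard volume bound allows $m\le(1+2/\epsilon)^n$, and $\|\Phi x\|_\infty\ge(1-\epsilon)\|x\|_{\omega,K}$. Alternatively, take the $N$ rows $\sigma'\omega_jC_j$. With $\beta_j=1/((1-\epsilon)\sigma'\omega_j)$, both choices give
$$|C_jx|\le\beta_j\|\Phi x\|_\infty,\qquad\|\Phi x\|_\infty\le\|x\|_{\omega,K}.$$

By the Hahn–Banach theorem, the first inequality yields $D_j$ with $D_j\Phi=C_j$ and $\|D_j\|_1\le\beta_j$. Applied to each row of $\Phi$, the second yields $G_{k,i}\in\mathbb R^m$ such that $\Phi=\sum_{k,i}G_{k,i}C_iA^{-k}$ and
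$$\Big\|\sum_{k,i}G_{k,i}z_{k,i}\Big\|_\infty\le\max_k\sum_i\omega_i|z_{k,i}|\quad\text{for all }z\in\mathbb R^{K\times N}.\tag{6}$$

Put $F_k=\sum_iG_{k,i}D_i$. Then (a) and (b) hold. The expression in (c) is the left side of (6) with $z_{k,i}=D_ie_k+q_{k,i}$. For each $k$, at most $s$ of these numbers are nonzero, and $|z_{k,i}|\le2\beta_i$. Thus (c) holds with $\theta=2s/((1-\epsilon)\sigma')<1$, and Lemma 1 applies. ∎

### C. Proof of Proposition 1

Let $\lambda_0>s$ and $\|x\|=1$. Let $u\in(0,1]$ be the $s$-th largest of the numbers $|C_ix|$. The largest $s$ of them sum to at least $su$. The others are at most $u$, and their squares sum to at least $\lambda_0$. Hence
$$\sum_i|C_ix|\ge su+\lambda_0/u\ge s+\lambda_0 .$$
Taking equal weights and $k=1$ in (2) gives $\sigma\ge(\lambda_0+s)/\|A\|$.

The condition of [1, Theorem 1] reads
$$\eta_0\big(1-\|A\|(1-k^*\lambda_0/N)\big)\ge q_0 .$$
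Here $\beta$ is the saturation level, $0<k^*\le\min\{1,\beta/(\|A\|\eta_0)\}$, and $q_0\ge b_w+s\beta/N$. It follows that $\|A\|(1-k^*(\lambda_0-s)/N)<1$. Since $\|A\|\ge1$, we get $\lambda_0>s$. Using $k^*\le1$ and $N\ge\lambda_0+s$,
$$\|A\|<\frac{N}{N-\lambda_0+s}\le\frac{\lambda_0+s}{2s}.$$
Together with the first part, this gives $\sigma>2s$. ∎

### D. Proof of Theorem 2

*Upper bound.* Some complex eigenvector with eigenvalue of modulus at least one is seen by only $d$ sensors. Let $x\ne0$ be its real or imaginary part. The numbers $h_k=\max_j\omega_j|C_jA^{-k}x|$ are bounded and not all zero. When $h_k>0$, the vector $A^{-k}x/h_k$ is feasible in (2), and its value is at most $d\sup_lh_l/h_k$. Hence $\sigma\le d$.

*Lower bound.* We combine a determinant estimate in the spirit of Schäffer [13] with the reweighting idea of Cohen et al. [14].

Fix $\zeta\in(0,1)$ and put $B=\zeta A^{-1}$ on $X$. Then
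$$|x|_\omega=\sup_{k\ge1}\sum_i\omega_i|C_iB^kx|$$
is a norm on the complexification of $X$, and $|x|_\omega\le\|x\|_\omega$ on $X$. Let $c_j(\omega)$ be the maximum of $C_jx$ over real $x$ with $|x|_\omega\le1$, attained at $x_j$.

Both $B$ and $E=\sum_j\omega_jx_jC_jB$ have norm at most one with respect to $|\cdot|_\omega$. Hence $|\det(B+zE)|\le(1+|z|)^n$ for complex $z$. By Cauchy's estimate on $|z|=1/n$, the derivative of this polynomial at zero has modulus at most $\mathrm en$. That derivative is $\det B\cdot\operatorname{tr}(EB^{-1})$, and $|\det B|\ge\zeta^n/M$. Therefore, for all positive weights,
$$\sum_j\omega_jc_j(\omega)=\operatorname{tr}(EB^{-1})\le\Gamma:=\mathrm e\,nM\zeta^{-n}.\tag{7}$$

Fix $u>\Gamma/d$. Starting from $\omega^0=(1,\dots,1)$, define
$$\omega_j^{l+1}=\min\{1,\ u/c_j(\omega^l)\},$$
with $u/0=\infty$. Decreasing the weights cannot decrease any $c_j$, so the sequence $\omega^l$ is nonincreasing. If $\omega_j^l<1$, then
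$$\omega_j^lc_j(\omega^l)\ge\omega_j^lc_j(\omega^{l-1})=u .$$
By (7), fewer than $d$ sensors ever receive a weight below one.

The remaining sensors form a detectable pair with $A$, so the numbers $c_j(\omega^l)$ stay bounded. The limit $\omega$ of the weights is thus positive, and $\omega_jc_j(\omega)\le u$ by continuity. This gives $\omega_j|C_jx|\le u\|x\|_\omega$, and so $\sigma\ge1/u$. Let $u\downarrow\Gamma/d$ and $\zeta\uparrow1$. ∎

### E. Proof of Lemma 2

We first find bounded numbers $\psi_i(t)\ge b_v$ with the following property.

**(H)** Let $x(0),\dots,x(t)$ be an admissible trajectory, and put
$$\pi_i(\tau)=\frac{|C_ix(\tau)|}{|C_ix(\tau)|+\psi_i(\tau)} .$$
If $\sum_i\pi_i(\tau)\le s'$ for $1\le\tau<t$, then $|C_jx(t)|+b_v\le\psi_j(t)$ for all $j$.

In both cases below we set $u_i(\tau)=-\psi_i(\tau)\operatorname{sgn}(C_ix(\tau))$, so that
$$(1-\pi_i(\tau))\,C_ix(\tau)+\pi_i(\tau)\,u_i(\tau)=0.\tag{8}$$

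*Case 1: linear detectors.* Take $\psi_i=\varphi_i$. Substituting $y=\hat y+r$ recursively, we can write
$$\hat y(t)=g(t)+\sum_{\tau<t}H(t,\tau)r(\tau)$$
until the first alarm.

Fix the attacked sets. Let the attacker give each attacked sensor an arbitrary prescribed innovation within its threshold. By frame-proofness, no alarm ever occurs. The quantity $\xi_j(t)=C_jx(t)+v_j(t)-\hat y_j(t)$ does not depend on $\mathcal A(t)$, which could be empty. Hence $|\xi_j(t)|\le\varphi_j(t)$ for every $j$.

Now $\xi_j(t)$ is an affine function of the initial state, the noise and the prescribed innovations. These range over a set that is symmetric about zero, so the linear part of $\xi_j(t)$ obeys the same bound. We may therefore take $g=0$. Varying $v_j(t)$ alone shows that $\varphi_j(t)\ge b_v$.

Consider the trajectory in (H), with zero observation noise before time $t$ and prescribed innovations $u_i(\tau)$. The polytope $\{\pi\in[0,1]^N:\sum_i\pi_i\le s\}$ has only $0$–$1$ vertices. So there are independent random sets $\mathcal A(\tau)$, $\tau<t$, of size at most $s$, with $\Pr(i\in\mathcal A(\tau))=\pi_i(\tau)$. Since $\xi_i(\tau)$ is independent of $\mathcal A(\tau)$,
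$$\mathbb E\,r_i(\tau)=(1-\pi_i(\tau))\big(C_ix(\tau)-\mathbb E\,\hat y_i(\tau)\big)+\pi_i(\tau)u_i(\tau).$$
By (8) and induction, $\mathbb E\,r(\tau)=0$ for all $\tau<t$. Thus $\mathbb E\,\xi_j(t)=C_jx(t)+v_j(t)$. Every realization satisfies $|\xi_j(t)|\le\varphi_j(t)$, so choosing $v_j(t)=\pm b_v$ proves (H).

*Case 2: $p$-sum detectors.* Evaluate $W_i(t)$, $\hat y_i(t)$ and $\varphi_i(t)$ on the run with zero state, noise and attack. Put $\psi_i(t)=\varphi_i(t)-|\hat y_i(t)|$. The same values apply in any run whose earlier sums are zero and which has had no alarm. In such a run, the observations $y$ and $-y$ both pass the test of sensor $i$ exactly when $|y|\le\psi_i(t)$. In particular, $\psi_i(t)\ge b_v$.

Suppose that, on both trajectories $\pm x(\cdot)$, the attacker has kept all sums zero before time $\tau$ without an alarm. The attacker could stop at time $\tau$, so frame-proofness gives
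$$|C_ix(\tau)|+b_v\le\psi_i(\tau)\quad\text{for all }i.\tag{9}$$
For $\tau=t$ this is (H). For $\tau<t$, take zero observation noise and consider the polytope of all $\pi'\in[0,1]^N$ such that
$$\sum_iW_i(\tau)y_i'=0,\qquad y_i'=(1-\pi_i')C_ix(\tau)+\pi_i'u_i(\tau).$$
It contains $\pi(\tau)$ by (8). Choose a vertex that minimizes $\sum_i\pi'_i$. There are $p$ equality constraints, so at most $p$ of its coordinates are fractional. At most $s-p$ of its coordinates equal one.

Reporting $y'$ therefore requires at most $s$ attacked sensors. It keeps the sum zero, and $|y_i'|\le\psi_i(\tau)$ by (9). Reporting $-y'$ does the same for the opposite trajectory. Induction on $\tau$ proves (H).

*Passage to the limit.* Put $\beta_i=\liminf_{t\to\infty}\psi_i(t)\in[b_v,\infty)$. Let $x$ satisfy the hypotheses of the lemma. Fix $\epsilon\in(0,1)$ and a positive integer $k_0\ge\sup_{k\ge0}\|A^{-k}x\|/b_w$. For $t>k_0$, define
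$$x(t-k)=(1-\epsilon)\max\{0,1-k/k_0\}\,A^{-k}x,\qquad0\le k\le t.\tag{10}$$
This trajectory starts at zero, and its process noise has norm at most $b_w$.

For all large $t$, we have $\psi_i(\tau)\ge(1-\epsilon)\beta_i$ whenever $\tau\ge t-k_0$. Then (3) implies the hypothesis of (H), and so $(1-\epsilon)|C_jx|+b_v\le\psi_j(t)$. Take the lower limit in $t$ and let $\epsilon\downarrow0$. ∎

### F. Proof of Theorem 3

If $s'\le0$, both statements follow from Theorem 2 and detectability. Otherwise, take $\beta_i$ from Lemma 2 and put $\omega_i=1/\beta_i$.

1) Choose $\zeta\in(0,1)$ with $\beta_j-b_v\le\zeta\beta_j$ for all $j$. If $\|x\|_\omega\le s'$, then (3) holds, and the backward orbit of $x$ is bounded by detectability. Lemma 2 gives $\max_j\omega_j|C_jx|\le\zeta$. By homogeneity, $\sigma\ge s'/\zeta>s'$.

2) Scale the eigenvector so that $\max_j|C_jx|/\beta_j=1$. It violates the conclusion of Lemma 2, so (3) fails for some $k$. Each nonzero term in (3) is at most $1/(1+|\lambda|)$, which proves the statement. ∎

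### G. Proof of Theorem 4

*Formula (4).* For $K\ge n$, linear programming duality gives
$$\max\{cx:\ x\in X,\ |cA^{-k}x|\le1,\ 1\le k\le K\}=\min\Big\{\sum_{k=1}^K|T_k|:\ c=\sum_{k=1}^KT_k\,cA^{-k}\text{ on }X\Big\}.$$
The constraint on the right says that $cQ(A)=0$ on $X$, where $Q(z)=z^K-\sum_kT_kz^{K-k}$. Since $(A|_X,c)$ is observable, this holds exactly when $P$ divides $Q$. The right side therefore decreases to $\ell-1$ as $K\to\infty$. The feasible sets on the left are compact and nested, so the limit is attained on their intersection. This proves (4).

*1) implies 2) and 3).* Choose feasible $T_k$ with
$$\theta:=\frac{s}{N-s}\sum_k|T_k|<1,$$
which is possible because $s\ell<N$. Apply Lemma 1 with
$$m=1,\quad\Phi=c,\quad D_i=\beta_i=1,\quad F_k=T_k,\quad G_{k,i}=\frac{T_k}{N-s}.$$
Conditions (a) and (b) are immediate. In (c), for each $k$, some $N-s$ of the numbers $q_{k,i}$ equal $-e_k$, and their contribution cancels $F_ke_k$. The other $s$ contribute at most $s|T_k|/(N-s)$. So (c) holds, which proves 2) and (1).

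With exact averaging, that is, with $\gamma=0$, this detector is average-based. This proves 3).

*2) implies 1), and the $p$-sum bound.* We may assume $s'>0$. Take $\beta_i$ from Lemma 2, and let $\beta_j$ be the smallest. By (4), there is $x\in X$ with
$$cx=\beta_j,\qquad|cA^{-k}x|\le\frac{\beta_j}{\ell-1}\quad(k\ge1).\tag{11}$$
Its backward orbit is bounded, and it violates the conclusion of Lemma 2. So (3) fails. Each term in (3) is at most $1/\ell$, and hence $s'<N/\ell$.

*3) implies 1).* Suppose that $s\ell\ge N$. Define $\psi_i(t)\ge b_v$ from the zero run, as in Case 2 of Appendix E. Put $\beta_i=\liminf_t\psi_i(t)$, and let $\beta_j$ be the smallest. Take $x$ from (11) and the trajectory (10), with $\epsilon\beta_j<b_v$ and $t$ large.

Attack a fixed set of $s$ sensors that excludes $j$. At each time $\tau<t$, let the observation noise be zero and let every attacked sensor report
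$$-\frac{N-s}{s}\,cx(\tau).$$
The network average is then zero. Since $N-s\le s(\ell-1)$, these reports have modulus at most $\min_i\psi_i(\tau)$, so they pass their tests. The attack-free sensors pass theirs by frame-proofness. The same holds with all signs reversed.

At time $t$, sensor $j$ must therefore accept both observations $\pm((1-\epsilon)\beta_j+b_v)$. Thus $\psi_j(t)\ge(1-\epsilon)\beta_j+b_v$ for all large $t$. The right side is a constant larger than $\beta_j$, which contradicts the definition of $\beta_j$. ∎
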